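\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\hit}{\widehat{\mathbb{P}}}
\newcommand{\veff}{V_{\mathrm{eff}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{Supports of Jacobi ensembles at finite size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the large deviation upper bound for the supports of $\beta$-Jacobi ensembles with non-negative exponents holds at every finite size and for any number of outliers. The constant for each outlier on a prescribed side of the bulk is $1$ if $\beta\geq1$, and depends only on $\beta$ otherwise. For each fixed $\beta>0$, we also compute the probability that the support meets a Borel set beyond an edge. The relative error tends to zero when the size, the exponent at that end and the rate of the set tend to infinity, with no relation imposed among them.
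\end{abstract}
\maketitle

\section{Introduction}

The squared cosines of the angles between two independent random subspaces form a Jacobi ensemble, and Hiai--Petz \cite{HP} obtained the large deviation principle for its empirical measure. Ozeki \cite{Oz} studied the probability $\hit_n(X)$ that the support of the $n$-point ensemble meets a Borel set $X$. By Guionnet's method of removing one particle, he showed that $\hit_n$ obeys large deviation bounds governed by the effective potential $\veff$, when the parameters grow in proportion. The set function $\hit_n$ is not additive, and these bounds determine it only up to a factor $e^{o(n)}$. We ask what is true before the limit is taken. Does the upper bound hold for every $n$ and all parameters? Is $\hit_n$ close in ratio to a genuine measure outside the bulk?

Theorem \ref{main} answers both questions for the $\beta$-Jacobi ensembles with non-negative exponents. If $\beta\geq1$ and $X$ lies on one side of the bulk, then
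\[
\hit_n(X)\leq\exp\Big(-\beta n\inf_X\veff\Big)\qquad\text{for every }n,
\]
and the bounds multiply for the event of meeting several disjoint sets. If $\beta<1$, the same holds with a factor depending only on $\beta$ for each set; this factor must diverge as $\beta\to0$. Moreover, for each fixed $\beta>0$, $\hit_n(X)$ is equivalent to the integral over $X$ of an explicit density. For this we need only that $n$, $n\inf_X\veff$ and the exponent of the weight on the side of $X$ tend to infinity. Thus one formula covers moderate and large deviations, uniformly in the parameters. As a by-product, we obtain the constant in the right tail of the Tracy--Widom law for every $\beta>0$ (Corollary \ref{TW}).

The closest earlier results known to us are the following. On the logarithmic scale, several outliers are treated in \cite{GNR}, and further parameter regimes of the $\beta$-Jacobi ensemble in \cite{MW}. Ledoux--Rider \cite{LR} proved finite-size tail bounds for the $\beta$-Hermite and $\beta$-Laguerre ensembles with unspecified constants in the exponent; the optimal constants in the exponent near the edge are the subject of \cite{BBBK,Bas}. For the Laguerre ensemble with $\beta=2$, an upper bound without error term follows from superadditivity in last passage percolation \cite{Jo00}. Forrester \cite{Fo12} derived the prefactor of the Jacobi density at a fixed point in the proportional regime; see \cite{BG} for rigorous expansions with a fixed potential. For $\beta=2$ and a fixed convex analytic potential, precise asymptotics down to moderate deviations are given in \cite{EKS}. The constant in Corollary \ref{TW} was predicted by Borot--Nadal \cite{BN} through an exchange of limits, and Dumaz--Vir\'ag \cite{DV} proved the formula up to a factor $s^{o(1)}$.

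Our tool is the loop equation, as in Johansson \cite{Jo98}, applied in the presence of the removed particle. For $\beta>1$ it gives a Riccati inequality, and hence the bound with constant $1$. For the precise asymptotics, we move the removed particle through the complex plane to the endpoint $1$, where Selberg's integral applies. The idea of testing the loop equation against its complex conjugate is taken from Bourgade--Mody--Pain \cite{BMP}.

\section{Jacobi ensemble}

Fix $\beta>0$ and put $\gamma=\beta/2$. The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$. Square brackets after a probability measure denote expectation.

\begin{definition}
For an integer $n\geq1$ and $\kappa,\lambda\in[0,\infty)$, let $\prob_n$ be the probability measure on $[0,1]^n$ with density
\[
\frac1{Z_n(\kappa,\lambda)}\prod_{i=1}^n x_i^{\gamma\kappa}(1-x_i)^{\gamma\lambda}\prod_{i<j}|x_i-x_j|^\beta .
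\]
We write $x_{(1)}\geq\dots\geq x_{(n)}$ for the ordered points, and
$\hit_n(X):=\prob_n(\{x_1,\dots,x_n\}\cap X\neq\emptyset)$ for Borel $X\subset[0,1]$.
\end{definition}

The one-particle weight is $e^{-\beta nV}$ with $V(x)=-\frac{\kappa}{2n}\log x-\frac{\lambda}{2n}\log(1-x)$, so $\beta=2$ gives \cite[Definition 2.1]{Oz}. Whenever we change the number of particles, $\kappa$ and $\lambda$ stay fixed. Set
\begin{gather*}
n_1=n+\kappa,\quad n_2=n+\lambda,\quad n_3=n+\kappa+\lambda,\quad c=\tfrac12(\kappa+\lambda),\quad N=2(n+c),\\
\sigma(x)=x(1-x),\qquad \tau(x)=cx-\tfrac\kappa2,\qquad F=nV'=\tau/\sigma .
\end{gather*}
Define $0\leq a<b\leq1$ and the analytic function $S$ on $\mathbb C\setminus[a,b]$, positive on $(b,\infty)$, by
\begin{equation}\label{S}
S(z)^2=\tau(z)^2-nn_3\sigma(z)=\tfrac14N^2(z-a)(z-b).
\end{equation}
Evaluation at $1$ and the discriminant give
\begin{equation}\label{ab}
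N^2(1-a)(1-b)=\lambda^2,\qquad N^2(b-a)=4\sqrt{nn_1n_2n_3}.
\end{equation}
We shall use three known facts.

\begin{proposition}\label{known}\leavevmode
\begin{itemize}
\item[(i)] The equilibrium measure $\mu_0$ of $V$ is given by
$n\,d\mu_0=\frac{N\sqrt{(y-a)(b-y)}}{2\pi\sigma(y)}dy$ on $[a,b]$, and
$G(z):=n\int(z-y)^{-1}d\mu_0(y)$ equals $(\tau-S)/\sigma$.
\item[(ii)] {\rm(Selberg)}
\[
Z_n(\kappa,\lambda)=\prod_{j=0}^{n-1}\frac{\Gamma(1+\gamma(\kappa+j))\,\Gamma(1+\gamma(\lambda+j))\,\Gamma(1+\gamma(j+1))}{\Gamma(2+\gamma(n_3+j-1))\,\Gamma(1+\gamma)} .
\]
\item[(iii)] {\rm(FKG)} Two bounded coordinatewise non-decreasing functions of $(x_{(1)},\dots,x_{(n)})$ have non-negative covariance under $\prob_n$.
\end{itemize}
\end{proposition}

See \cite[Section IV.5]{ST} for (i) and \cite[Chapter 4]{Fo10} for (ii). Item (iii) follows from \cite{KR}, because the ordered density is a product of functions of one coordinate and log-concave functions of differences; see also \cite{BKM}. By (i),
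\begin{equation}\label{G}
\tfrac12\sigma G^2-\tau G=-n\big(c+\tfrac n2\big),\qquad (\sigma G)'=c-S'.
\end{equation}
We also record the identity
\begin{equation}\label{psi}
\frac{\sigma(y)}{\zeta-y}=\frac{\sigma(\zeta)}{\zeta-y}+\zeta+y-1 .
\end{equation}
If $\nu$ is a positive measure on $[0,1]$ of mass $|\nu|$ and $C_\nu(\zeta)=\int(\zeta-y)^{-1}d\nu(y)$, it implies
\begin{equation}\label{cauchy}
\int\frac{\sigma(y)\,d\nu(y)}{(\zeta-y)^2}=-|\nu|-(\sigma C_\nu)'(\zeta),\qquad
\int\frac{\sigma(y)\,d\nu(y)}{|\zeta-y|^2}=-|\nu|-\frac{\im(\sigma C_\nu)(\zeta)}{\im\zeta},
\end{equation}
for $\zeta\notin\operatorname{supp}\nu$ and $\zeta\notin\R$ respectively.

\section{Main result}

We work with the unnormalized effective potential
\[
J(x):=n\veff(x)=nV(x)-n\int\log|x-y|\,d\mu_0(y)-\text{const},
\]
where the constant makes $J$ vanish on $[a,b]$. The map $x\mapsto1-x$ exchanges $\kappa$ and $\lambda$, so it suffices to describe the right side of the bulk. This side is empty if $\lambda=0$, and we assume $\lambda>0$ in the lemmas. On $(b,1)$ we have $J'=F-G=S/\sigma$, and we define
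\begin{align*}
H(x)&:=J'(x)\exp\Big(-\int_b^x\frac{\sigma(y)F'(y)-n}{S(y)}\,dy\Big),\\
r(x)&:=\frac{\Gamma(1+\beta/2)}{\pi}\,H(x)\Big(\frac{b-a}{4\beta H(x)(x-a)(x-b)}\Big)^{\beta/2}e^{-\beta J(x)} .
\end{align*}
Closed forms of $J$ and $H$ are given in \eqref{closed}. The function $r$ is the density announced in the introduction. The large parameter in our estimates is
\[
K(x):=\frac{S(x)(x-b)}{x(1-b)}\qquad(b<x\leq1).
\]

Put $m=n-1$. Let $\varrho$ be the one-point density of $\prob_n$, of total mass $n$, and let $f$ be the density of $x_{(1)}$. Removing one particle gives
\begin{equation}\label{remove}
\big(\varrho(x),f(x)\big)=\frac{nZ_m(\kappa,\lambda)}{Z_n(\kappa,\lambda)}\,x^{\gamma\kappa}(1-x)^{\gamma\lambda}\,\big(M(x),g(x)\big),
\end{equation}
where $M(z)=\prob_m[\prod_j|z-x_j|^\beta]$ for $z\in\mathbb C$ and $g(x)=\prob_m[\prod_j(x-x_j)_+^\beta]$. Empty sums and products have their usual meaning. We need four lemmas.

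\begin{lemma}\label{elementary}\leavevmode
\begin{itemize}
\item[(i)] On $(b,1)$, $J$ is increasing and convex, $H\leq J'$, and $H'/H=(n-\sigma G')/S$. If $n$ is decreased, then $b$ does not increase and $J$ does not decrease.
\item[(ii)] $K(1)=\lambda/2$, and for $b<x<1$,
\begin{gather*}
\frac1{2(x-b)}\leq\frac{K'}K\leq\frac2{x-b},\qquad J'=\frac K{x-b}+\frac K{1-x},\\
\frac K2\leq J\leq K\Big(2+\log\frac{1-b}{1-x}\Big),\qquad K\geq\frac18\min\{\lambda,J\}.
\end{gather*}
\item[(iii)] For $b<x\leq1$,
\[
\frac N2\leq S'(x)\leq\frac{S(x)}{x-b},\qquad n\int\frac{\sigma(y)+x(1-b)}{(x-y)^2}\,d\mu_0(y)\leq2S'(x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $J'>0$ and $J''=F'-G'>0$. The formula for $H'/H$ follows from $J''/J'=\sigma(F'-G')/S$. Next, $2(\sigma F'-n)=\kappa/x+\lambda/(1-x)-N\geq0$, since $\lambda/(1-b)\geq N$ by \eqref{ab}. Hence $H\leq J'$. Finally, the polynomial \eqref{S} increases on $(0,1)$ when $n$ decreases, so $[a,b]$ shrinks and $J'$ increases.

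(ii) The bounds for $K'/K$ follow from $S'/S=\frac12(\frac1{x-a}+\frac1{x-b})$, and the formula for $J'$ is immediate. Integrating it, with $K'/2\leq K/(x-b)\leq2K'$, gives the bounds for $J$. If $x\leq(1+b)/2$, they show that $J\leq3K$. Otherwise $K(x)\geq K(1)/4=\lambda/8$.

(iii) The bounds for $S'$ follow from the same formula for $S'/S$. By \eqref{G} and \eqref{cauchy}, $n\int\sigma(y)(x-y)^{-2}d\mu_0=S'-N/2$. For $y\in[a,b]$ we have $x(1-b)\leq\sigma(y)+(x-y)(1-y)$, and
\[
n\int\frac{1-y}{x-y}\,d\mu_0(y)\leq\frac N{2\pi}\int_a^b\frac{dy}{\sqrt{(y-a)(b-y)}}=\frac N2. \qedhere
\]
\end{proof}

\begin{lemma}\label{wall}
The limit $B=\lim_{x\uparrow1}\varrho(x)(1-x)^{-\gamma\lambda}$ equals
\begin{equation}\label{B}
\frac{n\,\Gamma(1+\gamma)\,\Gamma(1+\gamma n_2)\,\Gamma(2-\gamma+\gamma n_3)}{\Gamma(1+\gamma n)\,\Gamma(1-\gamma+\gamma n_1)\,\Gamma(1+\gamma\lambda)\,\Gamma(1+\gamma+\gamma\lambda)} .
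\end{equation}
If $\lambda\geq1$, then $\lim_{x\uparrow1}\log(\varrho(x)/r(x))=O(n^{-1}+\lambda^{-1})$.
\end{lemma}

\begin{proof}
By \eqref{remove}, $B=nZ_m(\kappa,\lambda+2)/Z_n(\kappa,\lambda)$, and Selberg's formula gives \eqref{B}. By \eqref{G}, $p:=xG(x)>n$ is a root of the quadratic
\[
P(q)=q(q+\kappa)-x(q-n)(q+n_3)=(1-x)q^2-2\tau q+xnn_3,
\]
and $P'(p)=-2S$. Implicit differentiation in $x$ gives $-2Sp'=(p-n)(p+n_3)=G\,(p+\kappa)$. Put
\[
u=\frac{(1-x)(p-n)^2}{nn_1},\qquad v=\frac{(1-x)(p+\kappa)^2}{xn_1n_2},\qquad w=\frac{(1-x)(p+n_3)^2}{n_2n_3}.
\]
At $x=b$ we have $P(q)=(1-b)(q-p)^2$. Taking $q=n,-\kappa,-n_3$ shows that $u=v=w=1$ there. Moreover,
\[
\frac{u'}u=-\frac1{1-x}-\frac{p+n_3}S,\qquad \frac{v'}v=-\frac1{\sigma}-\frac GS,\qquad \frac{w'}w=-\frac1{1-x}-\frac{p-n}S .
\]
Comparing logarithmic derivatives, with $nn_3-\tau G=SG$ and $(\sigma F)'=c$, we obtain
\begin{equation}\label{closed}
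e^{-2J}=w^{n_3}u^{-n}v^{-\kappa},\qquad H=J'\,w^{3/2}u^{1/2}v^{-1}.
\end{equation}
As $x\uparrow1$, we have $p\to nn_3/\lambda$, and hence $(u,v,w)/(1-x)\to(nn_1,n_1n_2,n_2n_3)/\lambda^2$. Therefore
\[
\frac{e^{-2J(x)}}{(1-x)^\lambda}\to E:=\frac{n_2^{n_2}n_3^{n_3}}{n^nn_1^{n_1}\lambda^{2\lambda}},\qquad
H(x)\to H_1:=\frac1{2\lambda}\sqrt{\frac{nn_2n_3^3}{n_1}} .
\]
Together with \eqref{ab}, this gives
\[
\lim_{x\uparrow1}\frac{r(x)}{(1-x)^{\gamma\lambda}}=\frac{\Gamma(1+\gamma)}\pi H_1\Big(\frac{n_1E}{\gamma\lambda n_3}\Big)^\gamma .
\]
Now apply Stirling's formula $\Gamma(\gamma k+j)=\sqrt{2\pi}\,(\gamma k)^{j-1/2}(\gamma k/e)^{\gamma k}e^{O(1/k)}$ to the six factors of \eqref{B} that involve $k=n,n_1,n_2,n_3,\lambda$. The result is the same expression multiplied by $e^{O(1/n+1/\lambda)}$.
\end{proof}

For non-real $z$, let $\E_z$ be the expectation for the probability measure proportional to $\prod_j|z-x_j|^\beta d\prob_m$. For $0<x\leq1$, define $\E_x^+$ in the same way from $\prod_j(x-x_j)_+^\beta d\prob_m$. Put $W(\zeta)=\sum_{j=1}^m(\zeta-x_j)^{-1}$ and $\alpha=1/\beta-1/2$.

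\begin{lemma}\label{loop}
Let $\psi(y)=\sigma(y)/(\zeta-y)$ and, with $\sigma,\tau,W$ evaluated at $\zeta$,
\[
L:=\frac\sigma2W^2-\tau W-\alpha\sigma W'-\sum_j\psi(x_j)\re\frac1{z-x_j}+m\Big(c+\frac{m-1}2+\frac1\beta\Big).
\]
If $z,\zeta\notin\R$, then $\beta\,\E_z[L\Phi]=-\E_z[\sum_j\psi(x_j)\partial_j\Phi]$ for all $\Phi\in C^1([0,1]^m)$. If $\beta>1$ and $z=\zeta=x\in(0,1)$, then $\E_x^+[L]=0$.
\end{lemma}

\begin{proof}
Integrate by parts along the vector field $(\psi(x_j))_j$. There is no boundary term at $0$ or $1$, where $\psi$ vanishes. In the second case there is none at $x$ either, since $\beta>1$, and all terms are integrable for the same reason. We get the asserted identities with
\[
\frac1\beta\sum_j\psi'(x_j)+\sum_{i<j}\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}-\sum_jF(x_j)\psi(x_j)-\sum_j\psi(x_j)\re\frac1{z-x_j}
\]
in place of $L$. By \eqref{psi} and $\sigma F=\tau$, the first three sums are $m-\sigma W'$, $\frac\sigma2(W^2+W')+\binom m2$ and $\tau W-cm$.
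\end{proof}

\begin{lemma}\label{product}
If $k\leq n$ and $\phi_1,\dots,\phi_k\geq0$ are bounded and non-decreasing, then
\[
\prob_n\Big[\prod_{i=1}^k\phi_i(x_{(i)})\Big]\leq\prod_{i=1}^k\prob_{n-i+1}\big[\phi_i(x_{(1)})\big].
\]
\end{lemma}

\begin{proof}
Given $x_{(1)}=x$, the other points have the law defining $\E_x^+$, whose density with respect to $\prob_{n-1}$ is non-increasing. By FKG, the conditional expectation of $\prod_{i\geq2}\phi_i(x_{(i)})$ is at most $\prob_{n-1}[\prod_{i\geq2}\phi_i(x_{(i-1)})]$. Induction on $k$ finishes the proof.
\end{proof}

\begin{theorem}\label{main}
For every $\beta>0$ there are constants $A_\beta,C_\beta\in[1,\infty)$, with $A_\beta=1$ when $\beta\geq1$, such that the following hold for all $n\geq1$ and $\kappa,\lambda\geq0$.
\begin{itemize}
\item[(i)] Let $X_1,\dots,X_k$ be pairwise disjoint Borel sets, each contained in $[0,a]$ or in $[b,1]$. Then
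\[
\prob_n\big(\{x_1,\dots,x_n\}\text{ meets every }X_i\big)\leq A_\beta^k\exp\Big(-\beta\sum_{i=1}^k\inf_{X_i}J\Big).
\]
In particular, $\hit_n(X)\leq2A_\beta\exp(-\beta\inf_XJ)$ for every Borel set $X\subset[0,1]$.
\item[(ii)] Let $X\subset(b,1)$ be a Borel set with $\Theta:=\min\{\lambda,\inf_XJ\}\geq C_\beta$, and put $\varepsilon=C_\beta(n^{-1}+\Theta^{-1/5})$. Then
\[
e^{-\varepsilon}\int_Xr(x)\,dx\leq\prob_n(x_{(1)}\in X)\leq\hit_n(X)\leq e^{\varepsilon}\int_Xr(x)\,dx .
\]
\end{itemize}
\end{theorem}

No condition is placed on $\kappa$ or on the regularity of the sets. The condition on $\lambda$ in (ii) excludes a hard edge at $1$. We do not claim that the exponent $1/5$ or the threshold $\beta=1$ is optimal.

\begin{proof}
We proceed in six steps. Steps 1 and 4 prove
\begin{equation}\label{tail}
T(y):=\prob_n(x_{(1)}\geq y)\leq A_\beta e^{-\beta J(y)}\qquad(b\leq y\leq1).
\end{equation}
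This is trivial if $\lambda=0$, so we assume $\lambda>0$ except in Step 5.

\medskip\noindent
\underline{Step 1. One outlier for $\beta\geq1$:}
Let $\beta>1$. For each configuration, $x\mapsto\prod_j(x-x_j)_+^\beta$ has an absolutely continuous derivative. By Fubini's theorem,
\[
g'=\beta g\,\E_x^+[W(x)],\qquad g''=g\,\E_x^+[\beta^2W(x)^2+\beta W'(x)]
\]
almost everywhere. The expectations of $W$, $W^2$ and $W'$ are finite and continuous on $(0,1]$: substitute $x_j=xy_j$ and use the integrability of $(1-y_j)^{\beta-2}$. Thus $g\in C^2(0,1]$, and $h(x):=\E_x^+[W(x)]$ satisfies $h^2+h'/\beta=\E_x^+[W^2+W'/\beta]$.

By \eqref{cauchy}, the function $L$ with $z=\zeta=x$ is
\[
L=\frac\sigma2W^2-(\tau-\sigma')W+\Big(\frac32-\frac1\beta\Big)\sigma W'+m\Big(c+\frac n2+\frac1\beta\Big).
\]
Introduce the Riccati operator
\[
\mathcal R\phi:=\frac\sigma2\Big(\phi^2+\frac{\phi'}\beta\Big)-(\tau-\sigma')\phi+m\Big(c+\frac n2+\frac1\beta\Big).
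\]
Since $W'\leq0$, Lemma \ref{loop} gives
\begin{equation}\label{Rh}
\mathcal Rh=-\frac32\Big(1-\frac1\beta\Big)\sigma\,\E_x^+[W']\geq0\quad\text{on }(0,1),
\end{equation}
and $\mathcal Rh(1)=0$ by continuity.

On $(b,1]$ we have $(\sigma G)'=c-S'\leq-n$. We also have $\sigma'G\leq c$. This is clear where $\sigma'\leq0$, and elsewhere $\sigma'G\leq\sigma'F=c-\sigma F'\leq c$. Hence, by \eqref{G},
\begin{equation}\label{RG}
\mathcal RG=\frac{(\sigma G)'}{2\beta}+\Big(1-\frac1{2\beta}\Big)\sigma'G-c-\frac n2+\frac{n-1}\beta
\leq-\frac n2\Big(1-\frac1\beta\Big)-\frac1\beta<0 .
\end{equation}
As $\mathcal R\phi(1)$ equals $-(1+\lambda/2)\phi(1)$ plus a constant, it follows that $h(1)<G(1)$. Suppose that $h=G$ somewhere in $(b,1)$. At the largest such point we have $h'\leq G'$, so $\mathcal Rh\leq\mathcal RG$, contrary to \eqref{Rh} and \eqref{RG}. Therefore $h<G$ on $(b,1]$.

By \eqref{remove}, $f'/f=\beta(h-F)<-\beta J'$, so $fe^{\beta J}$ decreases on $(b,1)$. Since $J$ is convex,
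\[
T(y)\leq f(y)\int_y^1e^{-\beta(J(x)-J(y))}dx\leq\frac{f(y)}{\beta J'(y)} .
\]
This says that $Te^{\beta J}$ is non-increasing. Its value at $b$ is at most $1$, which proves \eqref{tail} with $A_\beta=1$. The case $\beta=1$ follows by letting $\beta\downarrow1$.

\medskip\noindent
\underline{Step 2. An estimate for $W$ under $\E_z$:}
Now $\beta>0$ is arbitrary. Fix $x\in(b,1]$ with $K=K(x)\geq K_0$, where $K_0\geq8$ is a sufficiently large constant depending only on $\beta$. Write
\[
\ell=x-b,\qquad s=S(x),\qquad \omega=x(1-b)=s\ell/K,
\]
and note that $\ell\leq\omega$. Let $z=x+i\eta$ with $\eta=t\ell$ and $K^{-2/3}\leq t\leq1/4$. With $D=W-G$ and $\|\cdot\|$ the $L^2(\E_z)$-norm, we claim that
\begin{equation}\label{local}
\|\im D(z)\|\lesssim\frac1{\ell t^{1/2}},\qquad\|D(z)\|\lesssim\frac1{\ell t^{3/2}},\qquad\|D'(z)\|\lesssim\frac1{\ell^2t^{5/2}} .
\end{equation}

Let $|\zeta-z|\leq\eta/2$. In this step, functions without an argument are evaluated at $\zeta$. We have $|\zeta-x|\leq3\ell/8$, and $|\zeta-y|\asymp|z-y|\geq\eta$ for real $y$. From the definitions and Lemma \ref{elementary}(iii),
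\begin{equation}\label{sizes}
|\sigma|\leq2\omega,\quad|S|\asymp s,\quad\im S\asymp st,\quad N+n\int\frac{\sigma(y)+\omega}{|\zeta-y|^2}\,d\mu_0(y)\lesssim\frac s\ell .
\end{equation}
For the third relation, observe that $\arg S$ lies between $\frac12\arg(\zeta-b)$ and $\arg(\zeta-b)$.

The second root of the quadratic equation in \eqref{G} is $\widetilde G=(\tau+S)/\sigma=2F-G$. Put
\[
\widetilde D=W-\widetilde G,\qquad R=\frac\sigma2D\widetilde D=\frac\sigma2D^2-SD,\qquad U=\sum_j\frac{\sigma(x_j)+\omega}{|\zeta-x_j|^2},
\]
and let $d=\min\{|D|,|\widetilde D|\}$ and $\Sigma=\max\{|S|,|\sigma D-S|\}$. Since $\sigma(D-\widetilde D)=2S$, $\sigma(D+\widetilde D)=2(\sigma D-S)$ and $(\sigma D-S)^2=S^2+2\sigma R$, we have
\begin{equation}\label{dSigma}
\Sigma d\leq2|R|,\qquad s\lesssim\Sigma\lesssim s+\omega|R|/s .
\end{equation}
Next, $\im W\leq0$, and $\im(\sigma W)\leq0$ by \eqref{cauchy}. On the other hand, $\im\widetilde G\geq|\im G|$ because $\im F\geq0$, and $\im(\sigma\widetilde G)\geq\im S$. Hence $|\im D|\leq|\im\widetilde D|$ and $|\sigma\widetilde D|\geq\im S$, which give
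\begin{equation}\label{DR}
|\im D|\leq d\lesssim|R|/s,\qquad|D|\lesssim|R|/(st).
\end{equation}
By \eqref{cauchy}, $U=-m-\im(\sigma W+\omega W)/\im\zeta$. Writing $W=G+D$ and using \eqref{cauchy} and \eqref{sizes}, we get $U\lesssim s/\ell+\omega|D|/\eta$. Writing $W=\widetilde G+\widetilde D$ and using the signs above, we get $U\lesssim\omega|\widetilde D|/\eta$. Consequently,
\begin{equation}\label{U}
U\lesssim\frac s\ell+\frac{\omega d}\eta\lesssim\frac s\ell+\frac{|R|}{Kt} .
\end{equation}

By \eqref{G}, $L=R+\Lambda$ with
\begin{equation}\label{Lambda}
\Lambda=-\alpha\sigma W'-\sum_j\psi(x_j)\re\frac1{z-x_j}-m+\alpha n-c-\frac1\beta .
\end{equation}
Clearly $|\Lambda|\lesssim U+N$. Since $Kt\geq K_0^{1/3}$ is large, \eqref{U} yields $|R|\lesssim|L|+s/\ell$.

We now bound the derivatives of $L$. We have $\partial_jR=(\sigma D-S)(\zeta-x_j)^{-2}$. Since $|\sigma'|\leq1$ on $[0,1]$, we have $\sigma(x_j)\leq\omega+|z-x_j|$, and hence $|\partial_j\Lambda|\lesssim(1+\omega/\eta)|\zeta-x_j|^{-2}$. Here $1\leq\omega/\eta=s/(Kt)\leq s$. Thus $|\partial_jL|\lesssim\Sigma|\zeta-x_j|^{-2}$. As $|\psi(x_j)|\leq2\sigma(x_j)/\eta$, \eqref{dSigma} and \eqref{U} give
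\[
\sum_j|\psi(x_j)|\,|\partial_jL|\lesssim\frac{\Sigma U}\eta\lesssim\frac{\Sigma s}{\ell\eta}+\frac{\omega\Sigma d}{\eta^2}\lesssim\frac{s^2}{\ell\eta}+\frac{\omega|R|}{\eta^2} .
\]
Lemma \ref{loop} with $\Phi=\overline L$ therefore shows that
\[
\|R\|^2\lesssim\|L\|^2+\frac{s^2}{\ell^2}\lesssim\frac{s^2}{\ell^2t}+\frac s{\ell Kt^2}\|R\| .
\]
The function $R$ is bounded and $Kt^{3/2}\geq1$, so $\|R\|\lesssim s/(\ell t^{1/2})$. By \eqref{DR}, the first two bounds in \eqref{local} hold at every $\zeta$ in the disc. The third follows from Cauchy's formula.

\medskip\noindent
\underline{Step 3. The one-point density:}
We prove that
\begin{equation}\label{density}
\log\frac{\varrho(x)}{r(x)}=O\big(n^{-1}+K(x)^{-1/5}\big)\qquad\text{if }b<x<1\text{ and }K(x)\geq K_0 .
\end{equation}
Keep the notation of Step 2, where $x=1$ is allowed, and take $\zeta=z$. By \eqref{cauchy}, formula \eqref{Lambda} becomes
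\[
\Lambda=-\alpha\sigma W'+\frac{(\sigma W)'}2+\frac{\im(\sigma W)}{2\eta}+\alpha n-c-\frac1\beta .
\]
Substituting $W=G+D$ and $\sigma G=\tau-S$, we obtain
\[
\Lambda=\Lambda_0+O\big(\omega|D'|+\omega|D|/\eta+1\big),\qquad\Lambda_0:=\alpha(n-\sigma G')-\frac{S'}2-\frac{\im S}{2\eta} .
\]
Lemma \ref{loop} with $\Phi=1$ reads $S\,\E_z[D]=\frac\sigma2\E_z[D^2]+\E_z[\Lambda]$. By \eqref{local} and $1\leq\omega/\ell^2$, it follows that
\begin{equation}\label{mean}
\Big|\E_z[D]-\frac{\Lambda_0}S\Big|\lesssim\frac\omega{s\ell^2t^3}=\frac1{\ell Kt^3} .
\end{equation}
The deterministic bounds \eqref{sizes}, and $|S'(z)|\lesssim s/\ell$, need no lower bound on $t$. Hence
\begin{equation}\label{determ}
|\Lambda_0/S|\lesssim1/\ell,\qquad|\im G(z)|\lesssim Kt/\ell\qquad(0<t\leq1/4).
\end{equation}

The main term has a real primitive. On $\re z>b$ write $z=\frac{a+b}2+\frac{b-a}2\cosh\theta$, where $\theta$ is analytic and positive on $(b,\infty)$. Then $\re\theta>0$, $S=\frac14N(b-a)\sinh\theta$, $\theta'=N/(2S)$ and $\im S/\im z=\frac N2\coth\re\theta$. Let $\Psi_1$ be an analytic primitive of $G+\alpha(n-\sigma G')/S-S'/(2S)$ on this half-plane, and put
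\[
\Psi=\re\Psi_1-\tfrac12\log\sinh\re\theta,\qquad\mathcal E=\beta^{-1}\log M-\Psi .
\]
With the Wirtinger derivative $\partial_z$, we have $2\partial_z\Psi=G+\Lambda_0/S$ and $2\partial_z\log M=\beta\,\E_z[W(z)]$ in the upper part of the half-plane. Therefore
\begin{equation}\label{gradient}
2\partial_z\mathcal E=\E_z[D]-\Lambda_0/S .
\end{equation}
On $(b,1)$, Lemma \ref{elementary}(i) shows that $e^{\beta\Psi}$ is a constant multiple of $e^{\beta\int G}H^{1-\beta/2}S^{-\beta}$. By \eqref{remove} and the definition of $r$, the ratio $\varrho/r$ is thus a constant multiple of $e^{\beta\mathcal E}$. In view of Lemma \ref{wall} and $\lambda\geq2K$, it remains to show that $\mathcal E(x)-\mathcal E(1)=O(K^{-1/5})$.

We first move vertically from $x$. For $t=K^{-2/3}$,
\[
1\geq\frac{M(x)}{M(z)}=\E_z\Big[\prod_j\Big(1-\frac{\eta^2}{|z-x_j|^2}\Big)^{\gamma}\Big]\geq1-\max\{1,\gamma\}\,\eta\,\E_z\big[|\im W(z)|\big].
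\]
By \eqref{local} and \eqref{determ}, $\eta\,\E_z[|\im W|]\lesssim Kt^2+t^{1/2}$ and $|\Psi(z)-\Psi(x)|\lesssim Kt^2+t$. Hence $\mathcal E(z)-\mathcal E(x)=O(K^{-1/3})$. For $K^{-2/3}\leq t\leq1/4$, the vertical derivative of $\mathcal E$ is minus the imaginary part of \eqref{gradient}. So \eqref{local}, \eqref{mean} and \eqref{determ} give
\[
\Big|\frac d{dt}\mathcal E(x+it\ell)\Big|\lesssim\min\Big\{\frac1{t^{1/2}},\frac1{Kt^3}\Big\}.
\]
Splitting the integral at $t=K^{-2/5}$, we conclude that
\begin{equation}\label{vertical}
\mathcal E\big(x+\tfrac i4(x-b)\big)-\mathcal E(x)=O\big(K(x)^{-1/5}\big).
\end{equation}
As $K$ increases, all these estimates apply with any $y\in[x,1]$ in place of $x$. By \eqref{mean} and Lemma \ref{elementary}(ii), the variation of $\mathcal E$ along the segment $y+\frac i4(y-b)$, $x\leq y\leq1$, is at most a constant times
\[
\int_x^1\frac{dy}{(y-b)K(y)}\leq2\int_x^1\frac{K'(y)}{K(y)^2}\,dy\leq\frac2{K(x)} .
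\]
Together with \eqref{vertical} at $x$ and at $1$, this proves \eqref{density}.

\medskip\noindent
\underline{Step 4. One outlier for $\beta<1$:}
Let $b<y<1$, and suppose first that $K(y)\geq K_0$. For $y\leq x<1$, Lemma \ref{elementary} gives $H\leq J'$ and $(x-b)J'\geq K\geq1$. Since $\gamma<1$, \eqref{density} yields
\[
\varrho\lesssim r\lesssim(J')^{1-\gamma}(x-b)^{-\gamma}e^{-\beta J}\leq J'e^{-\beta J}.
\]
Integration over $[y,1)$ gives \eqref{tail}.

If $K(y)<K_0$, then $\min\{\lambda,J(y)\}<8K_0$. When $J(y)<8K_0$, the bound $T\leq1$ suffices. When $\lambda<8K_0$, we use $g(x)\leq M(1)$, which gives $f(x)\leq B(1-x)^{\gamma\lambda}$. As $\lambda$ is bounded, \eqref{B} gives $B\lesssim(nn_1)^{1+\gamma\lambda}$, and \eqref{ab} gives
\[
1-b\leq\frac{\lambda^2}{N^2(b-a)}\leq\frac{\lambda^2}{4nn_1}\lesssim\frac1{nn_1}.
\]
Hence $T(y)\lesssim\big(\frac{1-y}{1-b}\big)^{1+\gamma\lambda}$. By Lemma \ref{elementary}(ii), $J(y)\leq\lambda+\frac\lambda2\log\frac{1-b}{1-y}$, and \eqref{tail} follows again.

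\medskip\noindent
\underline{Step 5. Several outliers:}
We may assume that $k\leq n$ and that the sets are non-empty. Number them so that $X_1,\dots,X_j$ are those in $[b,1]$, with $y_i=\inf X_i$ non-increasing in $i\leq j$. Since the sets are disjoint, a support that meets all of them lies in the event
\[
\Omega_+=\{x_{(i)}\geq y_i\text{ for all }i\leq j\}.
\]
By \eqref{tail} and the last assertion of Lemma \ref{elementary}(i),
\begin{equation}\label{fewer}
\prob_{n'}(x_{(1)}\geq y)\leq A_\beta e^{-\beta J(y)}\qquad(1\leq n'\leq n,\ b\leq y\leq1),
\end{equation}
where $b$ and $J$ are those of the $n$-point ensemble. Lemma \ref{product} now gives $\prob_n(\Omega_+)\leq A_\beta^j\exp(-\beta\sum_{i\leq j}J(y_i))$, and $J(y_i)=\inf_{X_i}J$. By reflection, the sets in $[0,a]$ give an event $\Omega_-$ with the corresponding bound. The event $\Omega_+$ is increasing and $\Omega_-$ is decreasing, so $\prob_n(\Omega_+\cap\Omega_-)\leq\prob_n(\Omega_+)\prob_n(\Omega_-)$ by FKG. This is the first assertion of (i). The second is trivial if $X$ meets $[a,b]$, and otherwise follows by splitting $X$ into two parts.

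\medskip\noindent
\underline{Step 6. From $\varrho$ to $\hit_n$:}
For every Borel set $X$,
\begin{equation}\label{sandwich}
\int_Xf=\prob_n(x_{(1)}\in X)\leq\hit_n(X)\leq\int_X\varrho .
\end{equation}
We compare $f$ and $\varrho$ pointwise. They coincide if $n=1$, so let $n\geq2$. Fix $x\in(b,1)$ with $K(x)\geq K_0$, and let $\ell=x-b$. Put
\[
\Pi=\prod_{j=1}^m\max\{x-x_j,\ell/2\}^\beta,\qquad\phi(y)=1_{\{y>x\}}\max\{1,2(y-x)/\ell\}^\beta .
\]
Then $\Pi$ is non-increasing and $\phi$ is non-decreasing. By Lemma \ref{elementary}, $J(y)\geq J(x)+(y-x)/\ell$ for $y\geq x$. Integrating \eqref{fewer} against $d\phi$, we find
\[
\delta:=\max_{1\leq n'\leq m}\prob_{n'}[\phi(x_{(1)})]\lesssim e^{-\beta J(x)} .
\]
Also $J(x)\geq J(x-\ell/2)\geq K(x)/8$ by Lemma \ref{elementary}(ii). After enlarging $K_0$, we thus have $\delta\leq1/2$ and $\prob_m(x_{(1)}<x-\ell/2)\geq1/2$.

If exactly $k\geq1$ of the $m$ points exceed $x$, then $\prod_j|x-x_j|^\beta\leq\Pi\prod_{i\leq k}\phi(x_{(i)})$. By FKG and Lemma \ref{product},
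\[
M(x)-g(x)\leq\sum_{k=1}^m\prob_m\Big[\Pi\prod_{i\leq k}\phi(x_{(i)})\Big]\leq\prob_m[\Pi]\sum_{k\geq1}\delta^k\leq2\delta\,\prob_m[\Pi].
\]
By FKG again, $g(x)\geq\prob_m[\Pi\,1_{\{x_{(1)}<x-\ell/2\}}]\geq\frac12\prob_m[\Pi]$. Hence
\[
1\leq\frac{\varrho(x)}{f(x)}\leq1+4\delta=1+O\big(e^{-\beta J(x)}\big).
\]
On the set $X$ of (ii) we have $K\geq\Theta/8$ and $J\geq\Theta$. The last display, \eqref{density} and \eqref{sandwich} therefore prove (ii).
\end{proof}

\begin{remark}
The constant $A_\beta$ must tend to infinity as $\beta\to0$. Indeed, fix $n\geq2$ and take $\kappa=0$, $\lambda=2/\beta$. As $\beta\to0$, the points become independent with density $2(1-x)$, while $b\to0$ and $e^{-\beta J(y)}\to1-y$. At $y=1-n^{-1/2}$ we have $T(y)\to1-(1-1/n)^n\geq1/2$. Thus $\liminf_{\beta\to0}A_\beta\geq\sqrt n/2$ for every $n$.
\end{remark}

Since the constants in Theorem \ref{main} depend only on $\beta$, its estimates pass to limits of the ensemble. We give one example. Let $(y_1,\dots,y_n)$ have density proportional to $\prod_{i<j}|y_i-y_j|^\beta\prod_ie^{-\beta y_i^2/4}$. Ram\'irez--Rider--Vir\'ag \cite{RRV} proved that $n^{1/6}(\max_iy_i-2\sqrt n)$ converges in law as $n\to\infty$, and the limit is denoted by $TW_\beta$.

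\begin{corollary}\label{TW}
For every $\beta>0$, as $s\to\infty$,
\[
\prob(TW_\beta>s)=\big(1+O(s^{-3/10})\big)\,\frac{\Gamma(\beta/2)}{2\pi(4\beta)^{\beta/2}}\;s^{-3\beta/4}\,e^{-\frac23\beta s^{3/2}} .
\]
\end{corollary}

\begin{proof}
Take $\kappa=\lambda$ and $y=\sqrt{8\lambda}\,(x-\frac12)$. As $\lambda\to\infty$ with $n$ fixed, the image of $\prob_n$ converges to the above ensemble, and $a,b$ tend to $-2\sqrt n,2\sqrt n$ in the coordinate $y$. From the definitions, locally uniformly in $y>2\sqrt n$,
\[
\frac{dJ}{dy}\to\frac12\sqrt{y^2-4n},\qquad\log\frac H{J'}\to-\int_{2\sqrt n}^y\frac{dq}{\sqrt{q^2-4n}} .
\]
Next put $\xi=n^{1/6}(y-2\sqrt n)$ and let $n\to\infty$. Locally uniformly in $\xi>0$, we get $J\to\frac23\xi^{3/2}$, $H/J'\to1$ and $H(x)(x-a)(x-b)/(b-a)\to\xi^{3/2}$. Hence $r(x)\,dx$ converges to
\[
\frac{\Gamma(1+\beta/2)}{\pi(4\beta)^{\beta/2}}\;\xi^{\frac12-\frac{3\beta}4}e^{-\frac23\beta\xi^{3/2}}d\xi .
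\]
Let $s$ be large. Apply Theorem \ref{main}(ii), integrated against non-negative continuous functions with compact support in $\{\xi>s\}$, and take the two limits. On $(s,\infty)$, the law of $TW_\beta$ then lies between two multiples $e^{\pm O(s^{-3/10})}$ of the last measure. Integration over $(s,\infty)$ gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bas} J.~Baslingker, Optimal upper tail estimates for the edge eigenvalues of $\beta$-ensembles, arXiv:2610.11239.

\bibitem{BBBK} J.~Baslingker, R.~Basu, S.~Bhattacharjee and M.~Krishnapur, Optimal tail estimates in $\beta$-ensembles and applications to last passage percolation, arXiv:2405.12215.

\bibitem{BKM} J.~Baslingker, M.~Krishnapur and M.~Madiman, Log-concavity in one-dimensional Coulomb gases and related ensembles, arXiv:2412.15116.

\bibitem{BG} G.~Borot and A.~Guionnet, Asymptotic expansion of $\beta$ matrix models in the one-cut regime, \emph{Comm. Math. Phys.} \textbf{317} (2013).

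\bibitem{BN} G.~Borot and C.~Nadal, Right tail asymptotic expansion of Tracy--Widom beta laws, \emph{Random Matrices Theory Appl.} \textbf{1} (2012).

\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain, Optimal local law and central limit theorem for $\beta$-ensembles, \emph{Comm. Math. Phys.} \textbf{390} (2022).

\bibitem{DV} L.~Dumaz and B.~Vir\'ag, The right tail exponent of the Tracy--Widom $\beta$ distribution, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{49} (2013).

\bibitem{EKS} P.~Eichelsbacher, T.~Kriecherbauer and K.~Sch\"uler, Precise deviations results for the maxima of some determinantal point processes: the upper tail, \emph{SIGMA} \textbf{12} (2016).

\bibitem{Fo10} P.~J.~Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.

\bibitem{Fo12} P.~J.~Forrester, Large deviation eigenvalue density for the soft edge Laguerre and Jacobi $\beta$-ensembles, \emph{J. Phys. A} \textbf{45} (2012).

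\bibitem{GNR} F.~Gamboa, J.~Nagel and A.~Rouault, Sum rules via large deviations, \emph{J. Funct. Anal.} \textbf{270} (2016).

\bibitem{HP} F.~Hiai and D.~Petz, Large deviations for functions of two random projection matrices, \emph{Acta Sci. Math. (Szeged)} \textbf{72} (2006).

\bibitem{Jo98} K.~Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} \textbf{91} (1998).

\bibitem{Jo00} K.~Johansson, Shape fluctuations and random matrices, \emph{Comm. Math. Phys.} \textbf{209} (2000).

\bibitem{KR} S.~Karlin and Y.~Rinott, Classes of orderings of measures and related correlation inequalities. I, \emph{J. Multivariate Anal.} \textbf{10} (1980).

\bibitem{LR} M.~Ledoux and B.~Rider, Small deviations for beta ensembles, \emph{Electron. J. Probab.} \textbf{15} (2010).

\bibitem{MW} Y.~Ma and S.~Wang, Asymptotically efficient estimators for tail probabilities of extremals of $\beta$-Jacobi ensembles, arXiv:2409.16868.

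\bibitem{Oz} I.~Ozeki, A remark on Jacobi ensemble, arXiv:2203.13402.

\bibitem{RRV} J.~A.~Ram\'irez, B.~Rider and B.~Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, \emph{J. Amer. Math. Soc.} \textbf{24} (2011).

\bibitem{ST} E.~B.~Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\end{thebibliography}

\end{document}
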